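# Geoffrion Proper Populations: Two Solutions Reduce the Guaranteed Trade-off Bound from Linear to Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a problem with $m$ criteria, a Geoffrion proper solution with a preset trade-off bound $M$ can be guaranteed only if $M\ge m-1$. We ask what bound a population of $k$ solutions can guarantee when every feasible point must satisfy Geoffrion's inequality against at least one member. For problems with a compact image set, we prove that the best guaranteed bound is $(1+o(1))\log_k m$ for every fixed $k\ge2$. For an integer bound $M\ge1$, the worst-case population size is $m^{1/M}$ up to absolute constant factors. For a fixed real $M\ge1$ it is $m^{1/\lfloor M\rfloor+o(1)}$. The upper bounds need no convexity, whereas the lower bounds already hold for convex problems. The proof is constructive. It yields an approximately proper pair with a logarithmic bound from a number of scalar problems that is polynomial in $m$ and logarithmic in the inverse accuracy.

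**Keywords:** Geoffrion proper optimality; multicriteria optimization; trade-offs; populations; non-overlapping codes

**AMS Subject Classification:** 90C29; 90B50; 90C59; 05C20

## 1. Introduction

Let $m\ge2$ and $I:=\{1,\dots,m\}$. We study the multicriteria problem $(f,X)$ given by

$$\min f(x):=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X.$$

Throughout, the image set $Y:=f(X)$ is assumed to be nonempty and compact. For $y,z\in\mathbb R^m$ put

$$\rho(y,z):=\max_{i\in I}(y_i-z_i).$$

When an outcome $y$ is replaced by $z$, the largest gain in a criterion is $\rho(y,z)$ and the largest loss is $\rho(z,y)$. The function $\rho$ satisfies the triangle inequality, and in particular $\rho(y,z)+\rho(z,y)\ge0$.

Geoffrion [1] calls an outcome $y\in Y$ proper if there is an $M>0$ such that

$$\rho(y,z)\le M\rho(z,y)\tag{1}$$

for all $z\in Y$. Inequality (1) forces $\rho(z,y)\ge0$, so it remains true when $M$ is increased. Shukla, Dutta, Deb and Kesarwani [2] let the decision maker fix $M$ in advance. They show that the resulting notion is preserved under limits of approximate solutions, unlike Pareto optimality and Geoffrion's original notion. Optimality conditions for it are given in [3].

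The drawback, as noted in [2], is that a solution may not exist when $M$ is small. A minimizer $y$ of the sum of the criteria satisfies

$$0\ge\sum_{i\in I}(y_i-z_i)\ge\rho(y,z)-(m-1)\rho(z,y)\quad\forall z\in Y,$$

so $M=m-1$ is always attainable; see [1] and [2, Proposition 2.4]. No smaller value is. If $Y$ consists of the cyclic shifts of $(0,1,\dots,m-1)$, then adding $1$ modulo $m$ to every component of an outcome gains $m-1$ and loses $1$. The guarantee is therefore weak when there are many criteria.

Population based algorithms such as [4] return several solutions. This suggests imposing the trade-off bound on the population as a whole.

**Definition 1.1.** Let $M>0$ and $\epsilon\in\mathbb R^m_+$. A set $P\subseteq X$ is a *Geoffrion $(M,\epsilon)$-proper population* if for every $x\in X$ there is an $x_0\in P$ with

$$\rho\big(f(x_0)-\epsilon,\,f(x)\big)\le M\rho\big(f(x),\,f(x_0)-\epsilon\big).$$

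For $\epsilon=0$ we call $P$ *$M$-proper*. We use the same terms for the set $f(P)\subseteq Y$.

A population $\{x_0\}$ is $(M,\epsilon)$-proper exactly when $x_0$ is a Geoffrion $(M,\epsilon)$-proper solution in the sense of [2]. In general, $P$ is $M$-proper if no alternative beats all its members with a gain exceeding $M$ times the loss. The member that answers an alternative may depend on that alternative.

Taking one minimizer of each criterion gives no uniform bound. For $Y=\{(0,1),(1,0),(\eta,\eta)\}$ with small $\eta>0$, the third outcome beats both minimizers with ratio $(1-\eta)/\eta$.

Let $K(m,M)$ be the least $k$ such that every problem with $m$ criteria and nonempty compact image has an $M$-proper population of at most $k$ members. Let

$$\mu(m,k):=\inf\{M>0: K(m,M)\le k\}.$$

We have seen that $\mu(m,1)=m-1$. We address two questions:

1. How small a trade-off bound can be guaranteed with $k$ solutions?
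2. How many solutions are needed for the bound that the decision maker has chosen?

**Theorem 1.2.** *For all integers $2\le k\le m$,*

$$\log_k m-5\ \le\ \mu(m,k)\ \le\ \log_k m+\log_k\log_k m+9.$$

*The lower bound holds already for linear problems.*

With $1000$ criteria, for example, one solution may need $M=999$, whereas there is always an $18$-proper pair.

**Theorem 1.3.** *(i) For every integer $M\ge1$,*

$$\tfrac1{82}\,m^{1/M}\le K(m,M)\le2\lceil m^{1/M}\rceil .$$

*Moreover, $K(m,1)\le m$.*

*(ii) For every real $M$ with $1\le M<m-1$, and with $L:=\lfloor M\rfloor$,*

$$\left(\frac{(L+1-M)\,m}{8\log_2(2m)}\right)^{1/L}\le K(m,M)\le2\lceil m^{1/L}\rceil .$$

*The lower bound in (i) holds already for smooth convex problems, and that in (ii) for linear problems.*

To our knowledge, no guarantee below $m-1$ was previously available for any fixed number of solutions. Small sets of solutions have been studied with other aims:

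- Approximate Pareto sets [5] cover every outcome to a given accuracy. Their worst-case size is exponential in $m$.
- Portfolios [6] approximate the optima of a class of scalar objectives.
- The sets of [7] serve each criterion by some member.
- Measures of representativeness are compared in [8].

These requirements do not bound gain-to-loss ratios.

The idea of restoring existence under a cyclic relation by passing from a point to a set is familiar from Condorcet winning sets [9, 10] and from domination in majority tournaments [11]. In the terminology of Anbalagan et al. [12], an $M$-proper population is an *undominated set* in the digraph of violations of (1). They prove that a digraph without short cycles need not have a small undominated set. The absence of short cycles alone therefore cannot give our upper bounds.

Our proof combines two ingredients. The first is a reference point, defined by a fixed point equation, which takes the place of the ideal point. The second is the non-overlapping codes of Gilbert [13] and Levenshtein [14], in the form presented by Blackburn [15].

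Section 2 proves the upper bounds and gives the algorithm. Section 3 proves the lower bounds. Section 4 summarizes the results and states the gaps that remain.

## 2. Existence and convergence results

Write $\mathbf 1:=(1,\dots,1)$, and let $\Delta$ be the diameter of $Y$ in the maximum norm. For $\varepsilon>0$, a set $S\subseteq Y$ is $(M,\varepsilon\mathbf 1)$-proper if and only if

$$\forall z\in Y\ \ \exists y\in S:\quad\rho(y,z)\le M\rho(z,y)+(M+1)\varepsilon .\tag{2}$$

Apart from one initial feasible point, our construction accesses the problem only through scalar problems of the form

$$\min_{y\in Y}\ y_i+\lambda\rho(y,q),\qquad i\in I,\ \lambda>0,\ q\in\mathbb R^m.\tag{3}$$

In the variable $x$, these are convex programs if $(f,X)$ is convex, and linear programs if it is linear.

We first record that the convergence property of [2, Theorem 3.3] carries over to populations.

**Lemma 2.1.** *For $\nu\in\mathbb N$, let $\{y^{\nu,1},\dots,y^{\nu,k}\}\subseteq Y$ be $(M_\nu,\varepsilon_\nu\mathbf 1)$-proper. Suppose that $M_\nu\to M>0$, $\varepsilon_\nu\to0$, and $y^{\nu,l}\to y^l$ for each $l$. Then $\{y^1,\dots,y^k\}$ is $M$-proper.*

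*Proof.* The limits lie in $Y$. For fixed $z\in Y$, condition (2) reads

$$\min_l\big[\rho(y^{\nu,l},z)-M_\nu\rho(z,y^{\nu,l})\big]\le(M_\nu+1)\varepsilon_\nu .$$

Let $\nu\to\infty$ and use the continuity of $\rho$. □

For the next three lemmas, fix $M>1$ and $\varepsilon>0$. Given $u\in\mathbb R^m$, put

$$a(y):=\rho(y,u),\qquad b(y):=\rho(u,y),\qquad w(y):=a(y)+b(y)\ge0 .$$

We call $w(y)$ the *width* of $y$. It is the difference between the largest and the smallest component of $y-u$.

**Lemma 2.2.** *There are $u\in\mathbb R^m$ and $p^1,\dots,p^m\in Y$ such that*

$$Mb(y)-a(y)\le M\varepsilon/4\quad\forall y\in Y,\tag{4}$$

$$M(p^i_i-u_i)+a(p^i)\le M\varepsilon/4\quad\forall i\in I,\tag{5}$$

$$w(y)\le3\Delta+\varepsilon/2\quad\forall y\in Y.\tag{6}$$

*They can be found by solving $O\big(m\frac{M}{M-1}\log(2+\Delta/\varepsilon)\big)$ problems of the form (3).*

*Proof.* Define $T:\mathbb R^m\to\mathbb R^m$ by

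$$T_i(u):=\min_{y\in Y}\Big\{y_i+\frac1M\rho(y,u)\Big\}.$$

Since $\rho(y,\cdot)$ is $1$-Lipschitz in the maximum norm, $T$ is a contraction with factor $1/M$. For $u^0\in Y$ we have $\|T(u^0)-u^0\|_\infty\le2\Delta$. Hence the $j$-th iterate $u^j$ satisfies $\|T(u^j)-u^j\|_\infty\le2\Delta M^{-j}$.

Let $u$ be the first iterate with $\|T(u)-u\|_\infty\le\varepsilon/4$, and let $p^i$ attain the minimum in $T_i(u)$. The count follows from $\ln M\ge(M-1)/M$.

For all $y\in Y$ and $i\in I$ we have $u_i-\varepsilon/4\le T_i(u)\le y_i+a(y)/M$, which gives (4). Similarly, $p^i_i+a(p^i)/M=T_i(u)\le u_i+\varepsilon/4$ gives (5). Finally, for $i,j\in I$,

$$(y_i-u_i)-(y_j-u_j)\le(y_i-p^i_i)-(y_j-p^j_j)+\frac{a(p^j)-a(p^i)}M+\frac\varepsilon2\le3\Delta+\frac\varepsilon2 ,$$

which gives (6). □

We keep $u,p^1,\dots,p^m$ fixed. For $y,z\in Y$, write

$$z\rhd y\quad:\Longleftrightarrow\quad M\rho(z,y)<a(y)+b(z)-M\varepsilon .\tag{7}$$

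**Lemma 2.3.** *Let $S\subseteq Y$ be finite and nonempty. If no $z\in Y$ satisfies $z\rhd y$ for all $y\in S$, then $S$ is $(M,\varepsilon\mathbf 1)$-proper. By solving $m$ problems of the form (3), one can find such a $z$ or establish that none exists.*

*Proof.* If no such point exists, then for every $z\in Y$ there is a $y\in S$ with

$$\rho(y,z)\le a(y)+b(z)\le M\rho(z,y)+M\varepsilon .$$

This implies (2).

For the second assertion put $q_j:=\min_{y\in S}(y_j+a(y)/M)$ for $j\in I$. Then

$$\max_{y\in S}\big[M\rho(z,y)-a(y)\big]=M\rho(z,q).$$

Thus $z\rhd y$ for all $y\in S$ if and only if $z_i+M\rho(z,q)<u_i-M\varepsilon$ for some $i\in I$. □

The next lemma is the central estimate. It shows that a point joined to all the $p^i$ by short chains has smaller width than the widest point inside those chains.

**Lemma 2.4.** *Let $L\ge1$ be an integer, $W\ge0$ and $z\in Y$. Suppose that for every $i\in I$ there is a chain*

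$$z=v^L\rhd v^{L-1}\rhd\dots\rhd v^0=p^i$$

*in $Y$ with $w(v^t)\le W$ for $1\le t\le L-1$. Then*

$$0\le(M-1)\,w(z)<(L-1)(W-\varepsilon).\tag{8}$$

*Proof.* Choose $i$ with $z_i-u_i=a(z)$, and take the chain for this $i$. Since $v^t_i-v^{t-1}_i\le\rho(v^t,v^{t-1})$, summing (7) along the chain gives

$$M(z_i-p^i_i)<a(p^i)+\sum_{t=1}^{L-1}w(v^t)+b(z)-LM\varepsilon .$$

Adding (5) cancels $a(p^i)$ and yields

$$Ma(z)-b(z)<(L-1)W-\big(L-\tfrac14\big)M\varepsilon .$$

Adding (4) with $y=z$, we obtain

$$(M-1)\big(a(z)+b(z)\big)<(L-1)W-\big(L-\tfrac12\big)M\varepsilon .$$

As $M>1$, this implies (8). □

To iterate this estimate, we need every new point to be joined to all the $p^i$ by short chains, although it is computed from at most $k$ earlier points. A code provides such an arrangement.

**Definition 2.5** ([14, 15]). A set of words of length $L$ over a finite alphabet is a *non-overlapping code* if no nonempty proper prefix of a codeword is a suffix of a codeword, the same or another.

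**Theorem 2.6.** *Suppose that there is a non-overlapping code with $m$ words of length $L$ over an alphabet of $k$ letters. Then the following hold for every problem with $m$ criteria and nonempty compact image.*

*(i) For $M>L$ and $\varepsilon>0$, an $(M,\varepsilon\mathbf 1)$-proper population of at most $k$ members can be found by solving*

$$O\Big(m\,k^{L-1}\,\frac{LM}{M-L}\,\log\big(2+\Delta/\varepsilon\big)\Big)$$

*problems of the form (3). The implied constant is absolute.*

*(ii) There is an $L$-proper population of at most $k$ members, all of them Pareto optimal.*

*Proof.* Part (i). Let $A$ be the alphabet and $c^1,\dots,c^m$ the codewords. Compute $u,p^1,\dots,p^m$ by Lemma 2.2. We build generations of points $z^\nu(s)\in Y$, indexed by the words $s\in A^{L-1}$, starting with $z^0(s):=p^1$.

Suppose that generation $\nu-1$ is complete. For $s\in A^{L-1}$ and $\sigma\in A$, let $(s\sigma)'$ be the word $s\sigma$ with its first letter deleted, and put

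$$y^\nu(s,\sigma):=\begin{cases}p^i&\text{if }s\sigma=c^i,\\ z^{\nu-1}\big((s\sigma)'\big)&\text{if }s\sigma\text{ is not a codeword.}\end{cases}$$

For each $s$, apply Lemma 2.3 to the set $\{y^\nu(s,\sigma):\sigma\in A\}$, which has at most $k$ elements. If the lemma shows that this set is $(M,\varepsilon\mathbf 1)$-proper, stop and return it. Otherwise it supplies a point $z^\nu(s)$ with

$$z^\nu(s)\rhd y^\nu(s,\sigma)\quad\forall\sigma\in A.\tag{9}$$

We show that the procedure stops. Suppose that generation $\nu\ge L$ is completed, and fix $s\in A^{L-1}$ and $i\in I$. Append the letters of $c^i$ to $s$ one at a time.

After $t$ letters have been appended, where $1\le t<L$, the last $L$ letters form a word ending in a nonempty proper prefix of $c^i$. This word is not a codeword. After $L$ letters, the last $L$ letters form $c^i$. Applying (9) at each of these $L$ steps gives a chain

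$$z^\nu(s)\rhd z^{\nu-1}(s_1)\rhd\dots\rhd z^{\nu-L+1}(s_{L-1})\rhd p^i,$$

where $s_t$ consists of the last $L-1$ letters after step $t$. Hence Lemma 2.4 applies to $z^\nu(s)$.

If $L=1$, then (8) is a contradiction, so the procedure stops in the first generation.

Let $L\ge2$, and put

$$W_\nu:=\max_s w(z^\nu(s)),\qquad\theta:=\frac{L-1}{M-1}<1,\qquad B:=3\Delta+\frac\varepsilon2 .$$

By (8), every completed generation $\nu\ge L$ satisfies

$$W_\nu<\theta\max_{1\le t<L}W_{\nu-t}\qquad\text{and}\qquad\max_{1\le t<L}W_{\nu-t}>\varepsilon .$$

The first inequality and (6) give $W_\nu\le B\theta^{\lfloor\nu/L\rfloor}$ by induction. The second then gives $B\theta^{\lfloor\nu/L\rfloor-1}>\varepsilon$.

Since $\ln(1/\theta)\ge1-\theta\ge(M-L)/M$, the procedure stops within $O\big(\frac{LM}{M-L}\log(2+\Delta/\varepsilon)\big)$ generations. Each generation uses at most $mk^{L-1}$ scalar problems. The cost of Lemma 2.2 is also within the stated bound.

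Part (ii). Apply (i) with $M=L+1/j$ and $\varepsilon=1/j$ for $j=1,2,\dots$. List each population as a $k$-tuple, repeating members if necessary. By compactness of $Y^k$ and Lemma 2.1, a subsequence converges to an $L$-proper set.

By compactness again, each member $y$ can be replaced by a Pareto optimal outcome $y'\le y$. This does not increase $\rho(y,z)$ and does not decrease $\rho(z,y)$, so it preserves (1). □

*Proof of the upper bounds in Theorems 1.2 and 1.3.* We use the codes of [15, Constructions 1 and 2] and verify the properties needed. A subset of a non-overlapping code is non-overlapping, so it suffices to find at least $m$ codewords.

For $L=1$, the alphabet itself is a code. Hence $K(m,1)\le m$.

For any $L\ge1$, let $A$ be the disjoint union of two sets $A_1$ and $A_2$ of $\lceil m^{1/L}\rceil$ letters each. Take all words with the first $L-1$ letters in $A_1$ and the last letter in $A_2$. There are at least $m$ of them. Their nonempty proper prefixes end in $A_1$, and their nonempty suffixes end in $A_2$. Hence $K(m,M)\le2\lceil m^{1/L}\rceil$ for all $M\ge L$.

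Now let $2\le k\le m$ and $A=\{0,\dots,k-1\}$, and put

$$d:=\lceil\log_km\rceil+3,\qquad r:=\lceil\log_k(2d)\rceil,\qquad L:=d+r .$$

Take all words $0^rv$, where $v$ has length $d$, begins and ends with a nonzero letter, and does not contain $0^r$.

A nonempty proper prefix of such a word either consists of zeros or begins with $0^r$. In the first case it is not a suffix, because codewords end with a nonzero letter. In the second case it is not a suffix, because $0^r$ occurs in a codeword only at the start. The number of codewords is at least

$$(k-1)^2k^{d-2}\big(1-dk^{-r}\big)\ge k^d/8\ge k^{d-3}\ge m .$$

Thus $\mu(m,k)\le L$. Finally, $d<\log_km+4\le5\log_km$, so

$$L<\log_km+\log_k\log_km+5+\log_k10<\log_km+\log_k\log_km+9.\qquad\square$$

For $m=1000$ and $k=2$ we get $d=13$ and $r=5$, which gives the value $18$ quoted in the introduction. For $k=2$ in general we have $L=O(\log m)$ and $2^L=O(m\log m)$. Taking $M=L+1$ in Theorem 2.6(i) gives the following.

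**Corollary 2.7.** *For every $m$ there is an $M\le\log_2m+\log_2\log_2m+10$ with the following property. For every problem with $m$ criteria and nonempty compact image, and every $\varepsilon>0$, an $(M,\varepsilon\mathbf 1)$-proper population of at most two members can be found by solving $O\big(m^2\log^3m\,\log(2+\Delta/\varepsilon)\big)$ problems of the form (3).*

Definition 1.1 does not require the members to be proper individually. The next proposition shows that this can be arranged by increasing the collective bound by one.

**Proposition 2.8.** *Let $M\ge1$ and $K(m,M)\le k$, and put $\hat M:=(m-1)(M+1)(M+2)$. Every problem with $m$ criteria and nonempty compact image has an $(M+1)$-proper population of at most $k$ members, each of which is a Geoffrion $(\hat M,0)$-proper solution.*

*Proof.* Put $N:=(M+1)(M+2)-1$ and $\lambda:=(m-1)N-1>0$. Let $Y'$ be the set of $\hat M$-proper outcomes, which is a closed subset of $Y$.

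For $z\in Y$, let $z'$ minimize $\sum_iv_i+\lambda\rho(v,z)$ over $v\in Y$. By optimality and the triangle inequality,

$$\rho(z',v)-(m-1)\rho(v,z')\le\sum_i(z'_i-v_i)\le\lambda\rho(v,z')\quad\forall v\in Y.$$

Since $\lambda+m-1\le\hat M$, we have $z'\in Y'$. In particular, $Y'$ is nonempty. Comparing $z'$ with $v=z$ gives

$$\lambda\rho(z',z)\le\sum_i(z_i-z'_i)\le(m-1)\rho(z,z')-\rho(z',z),$$

that is, $\rho(z,z')\ge N\rho(z',z)$.

Let $S\subseteq Y'$, with $|S|\le k$, be $M$-proper for the problem with image $Y'$. Suppose that some $z\in Y$ satisfies $\rho(y,z)>(M+1)\rho(z,y)$ for all $y\in S$. Fix $y\in S$ and write

$$g:=\rho(y,z'),\qquad\ell_1:=\rho(z,y),\qquad\ell_2:=\rho(z',z).$$

The triangle inequality gives $\rho(y,z)\le g+\ell_2$ and $\rho(z,z')\le g+\ell_1$. Therefore

$$\ell_1<\frac{g+\ell_1+\ell_2}{M+2},\qquad\ell_2\le\frac{g+\ell_1+\ell_2}{N+1}.$$

Add these inequalities and use $\frac1{M+2}+\frac1{N+1}=\frac1{M+1}$. We obtain

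$$\rho(y,z')=g>M(\ell_1+\ell_2)\ge M\rho(z',y).$$

This holds for every $y\in S$, and $z'\in Y'$. It contradicts the choice of $S$. □

In particular, there is always a population of at most two members with collective bound $(1+o(1))\log_2m$ and individual bounds $O(m\log^2m)$.

## 3. Lower bounds

We give two families of problems in which any $k$ solutions can be merged at a small loss. The merged point is then improved greatly in a few criteria, chosen so that each of the $k$ solutions is poor in one of them. The first family is linear. We write $t^+:=\max\{t,0\}$.

**Proposition 3.1.** *Let $k\ge2$ and $M\ge1$. Put $L:=\lfloor M\rfloor$, $\eta:=L+1-M$ and $r:=\lfloor\log_2k\rfloor+1$. If $m\ge8rk^L/\eta$, then there is a polytope $X\subseteq\mathbb R^m$ for which the problem with $f(x)=-x$ has no $M$-proper population of at most $k$ members.*

*Proof.* Define $\beta_{L+1}:=0$ and $\beta_t:=k\beta_{t+1}+r(L+1-t)$ for $t=L,\dots,0$. Then

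$$\beta_0=rk^L\sum_{j=0}^L(j+1)k^{-j}<4rk^L\le\frac{\eta m}2 .$$

Let

$$X:=\Big\{x\in\mathbb R^m_+:\ \sum_{i\in I}(x_i-t)^+\le\beta_t\ \text{ for }t=0,1,\dots,L+1\Big\}.$$

This is a polytope that contains $0$ and lies in $[0,L+1]^m$.

Take $x^1,\dots,x^k\in X$, allowing repetitions. The constraint for $t=0$ shows that each $x^l$ has at least $m/2$ components smaller than $\eta$. By averaging, for any collection of these points there is an index at which at least half of them are smaller than $\eta$.

Choose such an index, remove the points it serves, and repeat. Since $k2^{-r}<1$, we obtain a set $J\subseteq I$ with $|J|\le r$ such that every $x^l$ satisfies $x^l_i<\eta$ for some $i\in J$. Define

$$x_i:=\begin{cases}L+1&\text{if }i\in J,\\ \big(\max_lx^l_i-1\big)^+&\text{if }i\notin J.\end{cases}$$

Then $x\in[0,L+1]^m$, and for $0\le t\le L$,

$$\sum_i(x_i-t)^+\le r(L+1-t)+\sum_l\sum_i(x^l_i-t-1)^+\le r(L+1-t)+k\beta_{t+1}=\beta_t .$$

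Hence $x\in X$. For every $l$, replacing $x^l$ by $x$ loses at most $1$ in each criterion. It gains more than $L+1-\eta=M$ in some criterion from $J$. Thus $\{x^1,\dots,x^k\}$ is not $M$-proper. □

*Remark 1.* Take $M=L$ and consider the integer points of $X$. Draw an arc from $x$ to $x'$ when $x\ge x'-\mathbf 1$ and $x_i-x'_i=L+1$ for some $i$. The proof shows that any $k$ vertices have a common in-neighbour. Every directed cycle has at least $L+2$ arcs, since a change of $L+1$ in a coordinate needs $L+1$ further arcs to be undone. This gives a direct construction of digraphs whose existence was deduced in [12] from a theorem of Haight in additive number theory.

The second family removes the factor $r$, which is what determines the exact order for integer $M$.

**Proposition 3.2.** *Let $k\ge1$, $M\ge1$ and $m\ge41(M+1)k^M$. Let*

$$X:=\Big\{x\in\mathbb R^m_+:\sum_ix_i=1\Big\},\qquad f_i(x):=-\ln\Big(x_i+\frac1m\Big).$$

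*Then $(f,X)$ has no $M$-proper population of at most $k$ members.*

*Proof.* Take $x^1,\dots,x^k\in X$, allowing repetitions. Each $x^l$ has at least $3m/4$ components that are at most $4/m$.

In rounds $t=0,1,\dots$, choose an index $i_t$ at which at least three quarters of the remaining points are at most $4/m$, and remove those points. Let $t(l)$ be the round in which $x^l$ is removed. At most $k4^{-t}$ points have $t(l)\ge t$. Hence

$$\sum_l2^{t(l)}\le k\Big(1+\sum_{t\ge1}2^{t-1}4^{-t}\Big)=\frac{3k}2 .$$

By concavity of $s\mapsto s^{1/M}$, we get $Z:=\sum_l2^{t(l)/M}\le k(3/2)^{1/M}$. Put

$$\lambda_l:=\frac M{M+1}\cdot\frac{2^{t(l)/M}}Z,\qquad\gamma_t:=\frac{2^{-t-1}}{M+1}.$$

These weights have total at most $1$. Writing $\mathbf e_i$ for the unit vectors, we can therefore choose $x\in X$ with

$$x\ge\sum_l\lambda_lx^l+\sum_t\gamma_t\mathbf e_{i_t}.$$

Fix $l$ and let $t=t(l)$. For every $j\in I$ we have $x_j+1/m\ge\lambda_l(x^l_j+1/m)$. At the index $i_t$ we have $x_{i_t}\ge\gamma_t$ and $x^l_{i_t}+1/m\le5/m$. It follows that

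$$\rho\big(f(x),f(x^l)\big)\le\ln\frac1{\lambda_l},\qquad\rho\big(f(x^l),f(x)\big)\ge\ln\frac{\gamma_tm}5 .$$

Since $(M/(M+1))^M\ge1/e$ and $15e<41$,

$$\lambda_l^M\,\frac{\gamma_tm}5\ge\frac{2^{t+1}}{3e\,k^M}\cdot\frac{2^{-t-1}m}{5(M+1)}=\frac m{15e\,(M+1)k^M}>1 .$$

Taking logarithms gives $\rho(f(x^l),f(x))>M\rho(f(x),f(x^l))$. This holds for every $l$, so the population is not $M$-proper. □

*Proof of the lower bounds in Theorems 1.2 and 1.3.* For Theorem 1.2 we may assume $\log_km\ge5$. Put $L:=\lfloor\log_km\rfloor-4\ge1$, and apply Proposition 3.1 with $M=L$ and $\eta=1$. Its hypothesis holds because $8r\le8k\le k^4$. Hence $\mu(m,k)\ge L>\log_km-5$.

For Theorem 1.3, put $k:=K(m,M)$. Proposition 3.2 gives $m<41(M+1)k^M$. Since $(41(M+1))^{1/M}\le82$ for $M\ge1$, part (i) follows.

In part (ii) we have $2\le k\le m$, because $1\le M<m-1$. Proposition 3.1 gives $m<8rk^L/(L+1-M)$, where $r\le\log_2(2m)$. This is the stated bound. □

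*Remark 2.* Compactness of $Y$ cannot be replaced by the hypothesis of [2, Proposition 2.4] that the sum of the criteria is bounded below. Let $Y=\{y:\sum_iy_i=0\}$ and $M<m-1$. For any finite $S\subseteq Y$, the outcome $t(1-m,1,\dots,1)$ violates (1) against every member of $S$ once $t$ is large.

## 4. Concluding remarks

Table 1 summarizes the results. Its first row follows from the example $Y=\{(t,-t,0,\dots,0):0\le t\le1\}$, in which gain and loss are equal and positive for any two distinct outcomes.

**Table 1.** Worst-case population size for problems with $m$ criteria and compact image.

| Trade-off bound | $K(m,M)$ |
|---|---|
| $0<M<1$ | no finite size suffices |
| integer $M\ge1$ | $\Theta(m^{1/M})$, with absolute constants |
| fixed real $M\ge1$ | $m^{1/\lfloor M\rfloor+o(1)}$ |
| $\log_2m+\log_2\log_2m+9\le M<m-1$ | $2$ |
| $M\ge m-1$ | $1$ |

The results bear on the choice of $M$, which was left open in [2], in three ways.

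1. Every bound $M\ge1$ can be met by a population whose size depends only on $m$ and $M$. The number of variables and the ranges of the criteria play no role.
2. A second solution lowers the guaranteed bound from linear to logarithmic in $m$. Any further fixed number of solutions improves it only by a constant factor.
3. The exponent of the worst-case population size changes only at integer values of $M$, even for linear problems.

Two gaps remain. The bounds of Theorem 1.2 differ by $\log_k\log_km+O(1)$. Better codes cannot remove this term, since a non-overlapping code of length $L$ over $k$ letters has $O(k^L/L)$ words [14, 15]. For fixed non-integer $M$, the bounds of Theorem 1.3(ii) differ by a factor of order $(\log m)^{1/\lfloor M\rfloor}$. We do not know which side is sharp in either case.
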